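# Detecting and Selecting Omitted Predictors for Skewed Heteroscedastic Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we ask how weak the predictors left out of a transform-both-sides regression can be while their absence remains detectable. We find the minimax detection boundary for every number $p$ of candidate predictors, every sparsity level and every power $\eta\in(0,2)$ other than 1. For $\eta<1/2$ the boundary is $n^{-1/(1+2\eta)}$. It lies below the parametric rate, does not depend on $p$, and is attained by a test that never looks at the omitted predictors. In this range the information about weak predictors splits exactly into two parts. The fraction $1-2^{\eta-1/2}$ reveals that something is missing: it is the efficiency of the best test relative to an oracle that knows the missing coefficients. The remaining fraction $2^{\eta-1/2}$ reveals which predictors are missing: it determines a sharp selection threshold, which a spike-and-slab posterior attains. We also extend the detection result to an unknown power, heavy-tailed errors and correlated predictors.

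## 1 Introduction

Medical costs and similar outcomes are skewed and heteroscedastic, and they are often recorded together with many possible predictors. Wang et al. (2016) proposed Bayesian variable selection for such data. They used the transform-both-sides model (Carroll and Ruppert, 1984) with the signed power transformation of Bickel and Doksum (1981). Their theory concerns fixed nonzero coefficients and powers $\eta>1$, where the prior induced on the coefficients is non-local. Once a few predictors have been chosen, a further question arises. Can the data show that the list is incomplete, and what does the search among the remaining candidates cost?

For linear regression with known variance, the answer is well understood. A $k$-sparse vector among $p$ coefficients is detectable when its norm exceeds a multiple of $\min[\{k\log(1+\sqrt p/k)/n\}^{1/2},\,n^{-1/4}]$ (Ingster et al., 2010; Carpentier et al., 2019). Nickl and van de Geer (2013) obtained corresponding rates around a nonzero sparse vector, and Lin et al. (2018) did so for the global null in single index models. Hung (2026) obtained a dimension-free test for generalized linear models from a second-order change in the distribution of the response. In these problems, avoiding the cost of the search means accepting a rate much slower than the oracle rate $n^{-1/2}$.

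The signed power is not smooth at zero, and several separate facts about such functions are classical. The location of a sharp cusp can be estimated at rate $n^{-1/(1+2\eta)}$ (Ibragimov and Has'minskii, 1981; Prakasa Rao, 1985). Cusps can be detected with wavelets (Y. Wang, 1995), and the width of a rounded kink has non-standard asymptotics at zero (Chiu et al., 2002). Unobserved variation inside a nonlinear regression function can be identifiable (L. Wang, 2004). These low-dimensional results do not say what is gained by observing a large set of candidate predictors.

In this article, we answer that question. Omitted predictors smooth out the singularity in the regression on the retained ones. The amount of smoothing depends on the total size of the omitted coefficients and not on their positions. For every $\eta<3/2$ other than 1, this gives a dimension-free detection rate faster than $n^{-1/4}$, even with unknown variance. For $\eta<1/2$ it gives the oracle rate itself, and we compute the exact loss of efficiency. We then show that the information lost for detection is precisely the information that governs selection. To our knowledge, both the detection boundary and this exact split are new. We do not use the consistency theorem of Wang et al. (2016).

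## 2 Regression model with omitted predictors

### 2.1 Transform-both-sides model

Let $G(y)=G_\eta(y)=\operatorname{sgn}(y)|y|^\eta/\eta$. This differs from the $g_\eta$ of Wang et al. (2016) by an additive constant, which cancels in the model

$$G(Y_i)=G(x_i^{T}\beta)+\sigma e_i=a\,G(x_i^{T}v)+\sigma e_i,\qquad i=1,\dots,n. \tag{1}$$

Here $a=\|\beta\|^\eta$ and $v=\beta/\|\beta\|$. Until §5, the $x_i\sim N(0,I_p)$ and $e_i\sim N(0,1)$ are all independent. The parameters $a$ and $\sigma$ are unknown and lie in $[1/M,M]$ for a fixed $M>1$. We assume $\eta\in(0,2)\setminus\{1\}$ throughout, since $\eta=1$ is the linear model.

Let $\gamma\subset\{1,\dots,p\}$ be a working model of fixed size $d$, where $1\le d<p$, chosen independently of the data. Put $h=v_{\gamma^c}$. Then $\|h\|^2$ is the share of the variance of the median $x^T\beta$ that is due to the omitted predictors. For $1\le k\le p-d$ we test

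$$H_0:\ h=0\qquad\text{against}\qquad H_1(\rho):\ \|h\|\ge\rho\ \text{ and } h \text{ has at most } k \text{ nonzero entries}.$$

The *risk* of a possibly randomized test is the sum of its largest type I and type II error probabilities. We call a test *blind* if it uses only the pairs $(x_{i\gamma},Y_i)$.

### 2.2 Two parts of the information

Let $S$ and $Z$ be independent standard normal variables, representing the retained and omitted parts of the index. For $s\in[0,1]$ put $q_s=(1-s^2)^{1/2}$, $W=q_sS+sZ$ and $\bar G_s(t)=EG(q_st+sZ)$. Define

$$U(s)=E\{G(W)-G(S)\}^2,\qquad V(s)=E\{\bar G_s(S)-G(S)\}^2 .$$

Thus $U$ measures the whole effect of the omitted predictors, $V$ is the part visible without them, and $U-V=E\operatorname{var}\{G(W)\mid S\}$. Lemma 1 in the appendix shows that, on $(0,1]$,

$$U(s)\asymp\begin{cases}s^{1+2\eta},&\eta<1/2,\\ s^2\log(e/s),&\eta=1/2,\\ s^2,&\eta>1/2,\end{cases}\qquad 
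V(s)\asymp\begin{cases}s^{1+2\eta},&\eta<3/2,\\ s^4\log(e/s),&\eta=3/2,\\ s^4,&\eta>3/2.\end{cases} \tag{2}$$

For $\eta<1/2$ the two have the same order. As $s\to0$,

$$U(s)\sim K_\eta s^{1+2\eta},\qquad \frac{V(s)}{U(s)}\to1-2^{\eta-1/2},\qquad 
K_\eta=\frac{2^\eta\,\Gamma(\eta/2)^2\,\Gamma(1/2-\eta)}{\sqrt\pi\,(1+2\eta)\,\Gamma\{(1-\eta)/2\}^2}. \tag{3}$$

## 3 Detection of omitted predictors for large $p$

In this section $\eta$ is known. All proofs are deferred to the appendix. Put $\Lambda=k\log(1+\sqrt p/k)$ and

$$b_n=\begin{cases}n^{-1/(1+2\eta)},&\eta<3/2,\\ (n\log n)^{-1/4},&\eta=3/2,\\ n^{-1/4},&\eta>3/2,\end{cases}\qquad
\rho^*=\begin{cases}b_n,&\eta<1/2,\\ \min[b_n,\{\Lambda/(n\log n)\}^{1/2}],&\eta=1/2,\\ \min\{b_n,(\Lambda/n)^{1/2}\},&\eta>1/2.\end{cases}$$

**Theorem 1.** *For each $\alpha\in(0,1)$ there are positive $c,C,n_0$, depending only on $(\eta,M,d,\alpha)$, such that the following hold for $n\ge n_0$ and all $p$ and $k$.*

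*(a) A blind test has risk at most $\alpha$ against $H_1(Cb_n)$.*

*(b) Some test has risk at most $\alpha$ against $H_1(C\rho^*)$.*

*(c) Every test has risk at least $1-\alpha$ against $H_1(c\rho^*)$, even if $a$ and $\sigma$ are known.*

For $\eta<1/2$, therefore, recording the omitted predictors never improves the rate. The next result shows that it does not even improve the limiting power once $p\to\infty$. Write $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 2.** *Let $\gamma=\{1\}$, $\beta_1\ge0$ and $\eta\le3/2$. Fix $a$ and $\sigma$, and suppose that $na^2V(\rho_n)/\sigma^2\to\tau^2$ with $0<\tau<\infty$.*

*(a) There is a blind test, not depending on $(a,\sigma,k,p)$, whose size tends to $\alpha$ and whose minimum power over $H_1(\rho_n)$ is at least $\Phi(\tau-z_\alpha)-o(1)$.*

*(b) If $nU(\rho_n)=o(\Lambda)$, every test of asymptotic level $\alpha$ has minimum power at most $\Phi(\tau-z_\alpha)+o(1)$. For $\eta<1/2$ this condition is just $p\to\infty$.*

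*(c) If $\eta<1/2$, the most powerful level $\alpha$ test against a completely specified alternative with $\|h\|=\rho_n$ has limiting power $\Phi(\tau_0-z_\alpha)$, where*

$$\tau^2/\tau_0^2=1-2^{\eta-1/2}.$$

Thus, for $\eta<1/2$, not knowing which predictors are missing multiplies the required sample size by $1/(1-2^{\eta-1/2})$, however fast $p$ grows. This factor is about $6.3$ at $\eta=1/4$ and tends to $2+\sqrt2$ as $\eta\to0$. The proof of (b) also shows that the Bayes factor for a uniform prior on the positions and signs of the missing coefficients is asymptotically a blind statistic.

## 4 Bayesian selection of weak predictors

We now ask when the missing predictors can be named. We use the hierarchical model of Wang et al. (2016), in which $\sigma^2$ has an inverse gamma prior and $\eta/2$ has a beta prior. Given $\eta$, the coefficients are independent. Each is zero with probability $\pi_0$ and otherwise has density $\phi\{g_\eta(\beta_j);0,\sigma_\beta^2\}|\beta_j|^{\eta-1}$, where $\phi$ is the normal density and $g_\eta=G_\eta-1/\eta$. All hyperparameters are fixed except

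$$1-\pi_0=p^{-1}\exp\{-(\log n\,\log p)^{1/2}\}.$$

Let the true $\eta$ and $\sigma$ be fixed. The true $\beta$ may vary with $n$, with $a\in[1/M,M]$ and with support $\gamma^*$ of bounded size. Define

$$I(A)=\frac{na^2}{2\sigma^2}\{U(\|v_A\|)-V(\|v_A\|)\},\qquad 
\mathcal I_n=\min_{\emptyset\ne A\subseteq\gamma^*}\frac{I(A)}{|A|\log p}.$$

**Theorem 3.** *Suppose that $\log n=o(\log p)$ and $\log p=o(n)$.*

*(a) If $\liminf\mathcal I_n>1$, the posterior probability of $\gamma^*$ tends to 1 in probability.*

*(b) If $\limsup\mathcal I_n<1$, it tends to 0 in probability. Moreover, for every selection rule there are permutations of the coordinates of $\beta$ along which the probability of selecting the true support tends to 0.*

The form of this criterion, a conditional information for each subset of the support, is familiar from information-theoretic work on support recovery (Scarlett and Cevher, 2017). Theorem 3 evaluates it in a singular model and attains it without knowledge of the coefficients, their number, $\sigma$ or $\eta$.

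For example, let $\eta<1/2$. Suppose that $k$ entries of $v$ have magnitude $b\to0$ and the other nonzero entries are bounded away from zero. By (3), the hardest set $A$ contains all $k$ weak predictors, and the threshold is

$$b^{1+2\eta}=\frac{2^{3/2-\eta}\sigma^2}{a^2K_\eta}\;k^{1/2-\eta}\;\frac{\log p}{n}.$$

Each weak predictor therefore makes the others harder to select. For $k=1$ the condition is that $2^{\eta-1/2}$ times the oracle noncentrality $na^2U(b)/\sigma^2$ exceed $2\log p$. This fraction and the one in Theorem 2(c) add up to one.

## 5 Accommodating an unknown power and heavy-tailed errors

The blind rate does not require the Gaussian specification. Consider (1) with independent and identically distributed observations, errors independent of the covariates, and $a\in[1/M,M]$. Assume the following.

* **(C1)** $\eta$ lies in a compact set $\mathcal E\subset(0,2)\setminus\{1\}$.
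* **(C2)** The error $\sigma e_i$ has median zero and an $M$-Lipschitz density $f_e\le M$ with $f_e(0)\ge1/M$.
* **(C3)** For every orthonormal pair $u,u'$, the vector $(x^Tu,x^Tu')$ has a $C^2$ density $f(t,z)$ with $f(0,0)\ge1/M$. The function $f$ and its first and second partial derivatives are bounded in absolute value by $M(1+|z|)^{-5}$.

For suitable $M$, (C2) covers the Student-$t$, slash, contaminated normal and location-shift errors of Wang et al. (2016). Condition (C3) covers Gaussian designs whose mean has bounded norm and whose covariance eigenvalues are bounded away from zero and infinity.

**Theorem 4.** *For each $\alpha\in(0,1)$ there are a blind test and constants $C,n_0$, depending only on $(\mathcal E,M,d,\alpha)$, with the following property. For $n\ge n_0$ and every model satisfying (C1)–(C3), the test rejects with probability at most $\alpha$ if $h=0$, and with probability at least $1-\alpha$ if $\|h\|\ge Cn^{-1/(1+2\eta)}$.*

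By Theorem 1(c), this rate is optimal for $\eta<3/2$ whenever the class contains the Gaussian model. There is no logarithmic cost for adapting to $\eta$.

## 6 Discussion

The prior of Wang et al. (2016) is non-local for large powers, but the likelihood is most informative about weak predictors for small powers. For $\eta<1/2$, a fixed share of that information is available without observing those predictors at all.

The effect comes from observations whose median is near zero. It requires an index with positive density there, and it requires (1) to hold with the given origin of the response. The constants deteriorate as $\eta\to1$. We have obtained the exact power only for one retained index, and the exact selection threshold only when $p$ grows faster than every power of $n$. The exact constants for several retained coefficients and for polynomial $p$ remain open.

## Appendix

The constants $c,C>0$ may change from line to line and never depend on $n$, $p$ or $k$. In Theorems 1 and 4 it suffices to bound error probabilities by a fixed multiple of $\alpha$. We write $\Psi(w)=E(\operatorname{sgn}Y\mid x^Tv=w)$.

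### Supporting results

**Lemma 1.** *Relations (2) and (3) hold. Moreover,*

$$Q(s):=E\{G(W)-G(S)\}^4\asymp s^4\int_0^1(s+t)^{4\eta-4}\,dt. \tag{4}$$

*In particular, $U^2\le Q\le CV$. As $s\to0$, $Q=o(U)$, and $Q=o(V)$ if $\eta\le3/2$.*

*Proof.* Let $He_m$ be the monic Hermite polynomials, $\tilde c_m=E\{G(S)He_m(S)\}$ and $c_m=\tilde c_m/\sqrt{m!}$. The even coefficients vanish, and $c_1=E|S|^{\eta-1}=2^{(\eta-1)/2}\Gamma(\eta/2)/\sqrt\pi$.

We have $tG'(t)=\eta G(t)$ and $tHe_m=He_{m+1}+mHe_{m-1}$. Gaussian integration by parts therefore gives $\eta\tilde c_m=\tilde c_{m+2}+m\tilde c_m$. In terms of rising factorials, with $\nu=\eta+1/2$,

$$c_{2j+1}^2=c_1^2\,\frac{\{((1-\eta)/2)_j\}^2}{j!\,(3/2)_j}\sim\kappa j^{-\nu-1},\qquad \kappa=\frac{c_1^2\,\Gamma(3/2)}{\Gamma\{(1-\eta)/2\}^2}.$$

These coefficients are all nonzero because $\eta\ne1$. Mehler's formula gives

$$U(s)=2\sum_mc_m^2(1-q_s^m),\qquad V(s)=\sum_mc_m^2(1-q_s^m)^2. \tag{5}$$

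Since $1-q_s^m\asymp\min(1,ms^2)$, splitting the sums at $m=s^{-2}$ proves (2).

If $\nu<1$, dominated convergence gives, for $l=1,2$,

$$s^{-2\nu}\sum_mc_m^2(1-q_s^m)^l\to\kappa\int_0^\infty(1-e^{-t})^l\,t^{-\nu-1}dt.$$

For $l=1$ the integral is $\Gamma(1-\nu)/\nu$. For $l=2$ it is $2-2^\nu$ times as large, because $(1-e^{-t})^2=2(1-e^{-t})-(1-e^{-2t})$. This proves (3).

By homogeneity, $|G(w)-G(w')|\asymp|w-w'|(|w|+|w'|)^{\eta-1}$. The variables $W+S$ and $W-S$ are independent, with standard deviations of order $1$ and $s$. Hence

$$|G(W)-G(S)|\asymp s|Z_2|(|Z_1|+s|Z_2|)^{\eta-1}$$

for independent standard normal $Z_1,Z_2$. The ratio $(|Z_1|+s|Z_2|)/(|Z_1|+s)$ lies between $\min(1,|Z_2|)$ and $\max(1,|Z_2|)$, which gives (4). The remaining claims follow from Jensen's inequality, (2) and (4). ∎

For $0<\rho\le1/2$ define

$$\psi_\rho(t)=\bar G_\rho(t)-G(t)+\frac{U(\rho)}{2c_1}\,t.$$

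Given a unit vector $u$, put $q=u^Tv$, $s=(1-q^2)^{1/2}$, $S_i=x_i^Tu$ and $\xi_i=\psi_\rho(S_i)G(Y_i)$.

**Lemma 2.** *We have $E\xi=aqF_\rho(s)$, where $F_\rho$ is increasing,*

$$0\le F_\rho(s)\le\{V(\rho)V(s)\}^{1/2},\qquad F_\rho(\rho)\ge cV(\rho),\qquad q_\rho F_\rho(\rho)=V(\rho)+O\{Q(\rho)\}.$$

*Also $E\xi^2=\sigma^2V(\rho)+O\{Q(\rho)+s^{2\eta}V(\rho)\}$ and $E\xi^4\le C\{\rho^{2\eta}V(\rho)+Q(\rho)^2\}$.*

*Proof.* Mehler's formula and (5) give $E\xi=a\sum_mc_m^2(1-q_\rho^m)(q-q^m)$. Hence

$$F_\rho(s)=\sum_{j\ge1}c_{2j+1}^2(1-q_\rho^{2j+1})\{1-(1-s^2)^j\}.$$

This is increasing in $s$, and the upper bound follows from the Cauchy–Schwarz inequality. Next, $F_\rho(\rho)\asymp\sum_jj^{-\nu-1}\min(1,j\rho^2)^2\asymp V(\rho)$. Finally, $q_\rho F_\rho(\rho)=V(\rho)-(1-q_\rho)U(\rho)/2$, where $1-q_\rho\le\rho^2\le CU(\rho)$.

For the moments, note that $|EG(y+Z)-G(y)|\le C(1+|y|)^{\eta-2}$. For $|y|\ge1$ this follows from Taylor's formula on $\{|Z|\le|y|/2\}$ and a Gaussian tail bound on the complement. Rescaling, and using $|G(q_\rho t)-G(t)|\le C\rho^2|t|^\eta$, we obtain

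$$|\psi_\rho(t)|\le C\{\rho^2(\rho+|t|)^{\eta-2}+U(\rho)(1+t^2)\}. \tag{6}$$

The Hermite expansion gives $E\psi_\rho(S)^2=V(\rho)+O\{U(\rho)^2\}$. By (6) and (4), $E\{\psi_\rho(S)^2|S|^{2\eta}\}\le CQ(\rho)$. The formula for $E\xi^2$ follows because $E\{G(Y)^2\mid S\}=\sigma^2+O(|S|^{2\eta}+s^{2\eta})$.

For $E\xi^4$, combine (6) with $E\{G(Y)^4\mid S\}\le C(1+S^8)$ and the bounds

$$\rho^2(\rho+|t|)^{\eta-2}\le\rho^\eta,\qquad \rho^4E\{(\rho+|S|)^{2\eta-4}(1+S^8)\}\le CV(\rho).\qquad ∎$$

Let $\mathcal T(u,\rho)$ be the test that accepts exactly when

$$\Big|n^{-1}\sum_iS_iG(Y_i)\Big|\ge\frac{c_1}{2M}\qquad\text{and}\qquad\Big|n^{-1}\sum_i\xi_i\Big|\le\frac{F_\rho(\rho)}{8M^3}.$$

**Lemma 3.** *There is $c_0>0$ such that $\mathcal T(u,\rho)$ accepts if $s\le c_0\rho$ and rejects if $s\ge\rho$, each with probability at least $1-C/\{nV(\rho)\}$.*

*Proof.* The two averages have means $ac_1q$ and $aqF_\rho(s)$. Their variances are at most $C/n$ and $CV(\rho)/n$.

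Let $s\le c_0\rho$. By (2), $V(s)\le Cc_0V(\rho)$. For small $c_0$, the absolute means are therefore at least $3c_1/(4M)$ and at most $F_\rho(\rho)/(16M^3)$, respectively.

Let $s\ge\rho$. If $|q|\le1/(4M^2)$, the first absolute mean is at most $c_1/(4M)$. Otherwise the second is at least $F_\rho(\rho)/(4M^3)$. Chebyshev's inequality completes the proof. ∎

The next lemma applies the usual rate argument (Kim and Pollard, 1990) to the maximum score estimator of Manski (1975).

**Lemma 4.** *Assume (C1)–(C3) and $h=0$. Let $\hat u$ maximize $\sum_i\operatorname{sgn}(Y_i)\operatorname{sgn}(x_i^Tu)$ over unit vectors supported on $\gamma$. Then $\|\hat u-v\|\le Cn^{-1/(1+2\eta)}$ with probability at least $1-\alpha$.*

*Proof.* By (C2), $w\Psi(w)\ge0$ and

$$|\Psi(w)|\le C|w|^\eta,\qquad|\Psi(w)-2af_e(0)G(w)|\le C|w|^{2\eta}. \tag{7}$$

Write $W=x^Tv$. The expected score per observation at $v$ exceeds that at $u$ by $2E\{|\Psi(W)|1(W\,x^Tu<0)\}$. In a plane containing $u$ and $v$, this event is a double wedge bordered by the line $W=0$. The density is bounded below on a fixed disc about the origin. Integration in polar coordinates shows that the excess is at least $c\|u-v\|^{1+\eta}$.

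The score differences with $\|u-v\|\le\theta$ form a VC-subgraph class whose index depends only on $d$. It has envelope $2\cdot1(|W|\le\theta\|x_\gamma\|)$. Complete $v$ to an orthonormal basis of $\mathbb R^\gamma$. For $\theta\le1/2$, the event in the envelope implies $|W|\le2d\theta|x^Tu'|$ for another basis vector $u'$, or $W=0$. By (C3) it has probability at most $C\theta$.

For a VC-subgraph class, the expected supremum of the centered average is at most $Cn^{-1/2}$ times the $L^2$ norm of the envelope (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Markov's inequality now gives

$$P(\theta/2<\|\hat u-v\|\le\theta)\le C(n\theta^{1+2\eta})^{-1/2}.$$

Summing over dyadic $\theta$ proves the lemma. ∎

For the lower bounds, fix $a$ and $\sigma$, assume $1\in\gamma$, and put $p'=p-d$. Under $P_0$, let $v$ be the first coordinate vector. Under $P_h$, let $v_1=q_\rho$ and $v_{\gamma^c}=h$, with all other entries zero. Let $\bar P$ be the average of $P_h$ over all $h$ having $k$ entries equal to $\pm\rho/\sqrt k$ and the rest zero. With $S=x_1$ and $\zeta=x_{\gamma^c}^Th/\rho$, define

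$$\Delta=\frac a\sigma\{G(q_\rho S+\rho\zeta)-G(S)\},\qquad\tilde\Delta=\Delta1(|\Delta|\le1),\qquad\lambda=\exp(\tilde\Delta e-\tilde\Delta^2/2),$$

where $e=\{G(Y)-aG(S)\}/\sigma$. Put $\bar\lambda=E_0(\lambda\mid S,e)$ and $\bar\Delta=E(\Delta\mid S)$. Let $\mathcal L$ be the average of $\prod_i\lambda_i$ over $h$, and let $\bar{\mathcal L}=\prod_i\bar\lambda_i$.

**Lemma 5.** *(i) $E_0|d\bar P/dP_0-\mathcal L|\le CnQ(\rho)$.*

*(ii) $\bar\lambda=1+\bar\Delta e+r$ with $E_0r=0$ and $E_0r^2\le CQ(\rho)$. Also $E_0\bar{\mathcal L}^2\le e^{CnV(\rho)}$.*

*(iii) If $nU(\rho)\le c\Lambda$, then $E_0(\mathcal L-\bar{\mathcal L})^2\le Ce^{CnV(\rho)}\,nU(\rho)/\Lambda$.*

*Proof.* The product $\prod_i\lambda_i$ is the likelihood ratio of the model in which the shift $\Delta$ is replaced by $\tilde\Delta$. The two models can be coupled to agree outside an event of probability at most $nP(|\Delta|>1)\le nE\Delta^4$. This gives (i).

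For (ii), we have

$$E_0(\lambda-1-\tilde\Delta e)^2=E\{\exp(\tilde\Delta^2)-1-\tilde\Delta^2\}\le E\Delta^4,\qquad E(\Delta-\tilde\Delta)^2\le E\Delta^4.$$

Taking conditional expectations bounds $E_0r^2$. Since $E\bar\Delta^2=a^2V(\rho)/\sigma^2$ and $Q\le CV$, we get $E_0\bar\lambda^2\le1+CV(\rho)$.

For (iii), let $\lambda'$ correspond to an independent copy $h'$ of $h$, and put $t=h^Th'/\rho^2$. Expanding $\lambda$ in Hermite polynomials of $\zeta$ shows that $\Xi(t)=E_0\lambda\lambda'$ is a power series in $t$ with nonnegative coefficients. We have $\Xi(0)=E_0\bar\lambda^2\ge1$ and $\Xi(1)=E\exp(\tilde\Delta^2)\le1+CU(\rho)$. Hence $0<\Xi(t)\le\Xi(0)\exp\{CU(\rho)|t|\}$. Since $\bar{\mathcal L}$ is the conditional expectation of $\mathcal L$ given all $(S_i,e_i)$,

$$E_0(\mathcal L-\bar{\mathcal L})^2=E\,\Xi(t)^n-\Xi(0)^n\le\Xi(0)^n\big[E\exp\{CnU(\rho)|t|\}-1\big]. \tag{8}$$

We bound the last expectation following Baraud (2002). The variable $kt$ is a sum of a hypergeometric number of independent random signs. Expectations of convex functions of a hypergeometric variable are at most those of the corresponding binomial variable (Hoeffding, 1963). For $y=\delta k\log(1+\sqrt{p'}/k)$ with $0\le\delta\le1$, this gives

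$$E\cosh(yt)\le\exp\Big[\frac{k^2}{p'}\{\cosh(y/k)-1\}\Big]\le\exp(\delta^2/2).$$

The second step uses $\cosh(\delta x)-1\le\delta^2(\cosh x-1)$ and $\cosh\{\log(1+x)\}-1\le x^2/2$. For $\delta\le1/2$ it follows that

$$E\exp(y|t|)\le E\cosh(yt)+[\{E\cosh(2yt)-1\}/2]^{1/2}\le1+C\delta.$$

Finally, $k\log(1+\sqrt{p'}/k)\ge c\Lambda$, so (8) proves (iii). ∎

### Proof of Theorem 1

(a) From the first half of the sample, compute a unit vector $\hat u$ supported on $\gamma$. For $\eta<1/2$ use Lemma 4. For $\eta\ge1/2$ normalize $\sum_i\operatorname{sgn}(Y_i)x_{i\gamma}$. Its summands have mean $E\{\Psi(S)S\}v_\gamma$, where $E\{\Psi(S)S\}\ge c$, so its error under $H_0$ is $O_P(n^{-1/2})$.

Let $s=\{1-(\hat u^Tv)^2\}^{1/2}$. Under $H_0$, in both cases, $s\le Cb_n$ with probability at least $1-\alpha$. Under any alternative, $s\ge\|h\|$ whatever $\hat u$ is. Apply $\mathcal T(\hat u,Lb_n)$ to the second half of the sample. By (2), $nV(Lb_n)\ge cL$, so Lemma 3 proves (a) for a large constant $L$.

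(b) Let $\ell_n=\log n$ if $\eta=1/2$ and $\ell_n=1$ otherwise. By (a), it suffices to construct a second test for $\eta\ge1/2$ and

$$C\{\Lambda/(n\ell_n)\}^{1/2}\le\|h\|\le Lb_n,$$

and to reject when either test does. Put $\omega(t)=(|t|+n^{-1/4})^{-1/2}$ if $\eta=1/2$, and $\omega=1$ otherwise. Using the second half of the sample, define

$$w_i=\operatorname{sgn}(Y_i)\,\omega(x_i^T\hat u),\qquad T=\|w\|^{-1}\sum_iw_ix_{i\gamma^c}+Z',$$

where $Z'\sim N(0,I_{p'})$ is independent of the data. Under $H_0$, $T\sim N(0,2I)$.

Under the alternative, put $\bar h=h/\|h\|$, $\zeta_i=x_{i\gamma^c}^T\bar h$ and $\mu=\sum_iw_i\zeta_i/\|w\|$. Given $\mu$, the law of $T$ is $N(\mu\bar h,2I-\bar h\bar h^T)$. Its density is at most $\sqrt2$ times that of $N(\mu\bar h,2I)$.

Theorem 12 of Collier et al. (2017) gives a test of $\theta=0$ in the model $N(\theta,2I_{p'})$ with risk at most $\alpha$ against all $k$-sparse $\theta$ with $\|\theta\|^2\ge C\Lambda$. It therefore suffices to show that $\mu^2\ge cn\ell_n\|h\|^2$ with high probability.

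Condition on $\hat u$, and write $S=x^T\hat u$ and $W=x^Tv$. Integration by parts in $\zeta$ gives

$$E(w\zeta)=\|h\|\,E\{\omega(S)\Psi'(W)\}.$$

Here $\Psi'\ge0$, and $\Psi'(t)\ge c|t|^{\eta-1}$ for $|t|\le2$. For $\eta>1/2$ the last expectation is thus at least $c$.

For $\eta=1/2$, we have $\|h\|\le Ln^{-1/2}$, so $s\le n^{-1/4}$ with probability tending to one. In that case, given $S=t\in[-1,1]$, the event $|W|\le|t|+n^{-1/4}$ has probability at least $1/2$. The expectation is then at least $c\int_0^1(t+n^{-1/4})^{-1}dt\ge c\ell_n$.

In both cases $E(w^2\zeta^2)=Ew^2\le C\ell_n$. By the Chebyshev and Markov inequalities,

$$\sum_iw_i\zeta_i\ge cn\ell_n\|h\|\qquad\text{and}\qquad\|w\|^2\le Cn\ell_n/\alpha$$

outside an event of probability $\alpha+C/(n\ell_n\|h\|^2)$. Since $\Lambda\ge\log2$, this proves (b).

(c) Take $\rho=\epsilon\rho^*$. By (2), $nV(\rho)\le C\epsilon$ and $nU(\rho)\le C\epsilon\Lambda$. For small $\epsilon$, Lemma 5 gives $E_0|d\bar P/dP_0-1|\le C\sqrt\epsilon$. Hence every test has risk at least $1-C\sqrt\epsilon$. ∎

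### Proof of Theorem 2

By Lemma 1, $nQ(\rho_n)\to0$.

(a) Let $u$ be the first coordinate vector and form the $\xi_i$ with $\rho=\rho_n$. Reject if $\sum_i\xi_i>z_\alpha(\sum_i\xi_i^2)^{1/2}$ or if $\mathcal T(u,\sqrt{\rho_n})$ rejects. By Lemma 3, the second test has size tending to zero and power tending to one uniformly over $\|h\|\ge\sqrt{\rho_n}$.

Along any sequence with $\|h\|\le\sqrt{\rho_n}$, Lemma 2 gives

$$nE\xi^2\to\sigma^4\tau^2/a^2,\qquad nE\xi^4\to0,\qquad n(E\xi)^2\to0.$$

Thus $\sum_i\xi_i^2\to\sigma^4\tau^2/a^2$ in probability. By Lyapunov's theorem, $\sum_i(\xi_i-E\xi)$ is asymptotically normal with this variance. Under $H_0$, $E\xi=0$. If $\|h\|\ge\rho_n$, monotonicity of $F_{\rho_n}$ gives $nE\xi\ge\sigma^2\tau^2/a-o(1)$. This proves (a).

(b) By Lemma 5, $E_0|d\bar P/dP_0-\bar{\mathcal L}|\to0$ and $E_0\bar{\mathcal L}^2$ is bounded. Moreover,

$$nE\bar\Delta^2\to\tau^2,\qquad nE\bar\Delta^4\to0,\qquad nE_0r^2\to0.$$

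Under $P_0$, therefore, $\sum_i(\bar\lambda_i-1)$ converges in law to $N(0,\tau^2)$. Also $\sum_i(\bar\lambda_i-1)^2\to\tau^2$ and $\max_i|\bar\lambda_i-1|\to0$ in probability. Expanding the logarithm shows that $\log\bar{\mathcal L}$ converges in law to $N(-\tau^2/2,\tau^2)$.

For any $t>0$, a test of asymptotic level $\alpha$ has power under $\bar P$ at most $t\alpha+E_0(\bar{\mathcal L}-t)_++o(1)$. With $t=\exp(\tau z_\alpha-\tau^2/2)$, uniform integrability shows that this bound tends to $\Phi(\tau-z_\alpha)$.

(c) Given the design, the log-likelihood ratio is $N(-B/2,B)$ under the null and $N(B/2,B)$ under the alternative, where $B=\sum_i\Delta_i^2$. We have $\operatorname{var}B\le CnQ(\rho_n)\to0$. By (3), $EB=na^2U(\rho_n)/\sigma^2\to\tau^2/(1-2^{\eta-1/2})$. The Neyman–Pearson lemma completes the proof. ∎

### Proof of Theorem 3

Let $f_*$ be the true conditional density of the responses given the design. For $A\subseteq\gamma^*$, let $\bar f_A$ be their true conditional density given only the columns outside $A$. Put

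$$\delta_i=\frac a\sigma\big[G(x_i^Tv)-E\{G(x_i^Tv)\mid x_{iA^c}\}\big].$$

Let $f_A^\circ$ be the density obtained from (1) by subtracting $\sigma\delta_i$ from the mean of $G(Y_i)$. It does not involve the columns in $A$.

We have $nE\delta^2=2I(A)$ and $E\delta^4\le CQ(\|v_A\|)$. By (5), $U-V\ge U/2$. Consequently

$$\log(f_*/f_A^\circ)=\sum_i(\delta_ie_i+\delta_i^2/2)\quad\text{has mean }I(A)\text{ and variance at most }CI(A). \tag{9}$$

(a) Passing to subsequences and relabeling, we may assume that $\gamma^*$ is fixed and that each $\|v_A\|$ converges. We first show that, for some $\epsilon>0$ and each nonempty $A$,

$$P(\bar f_A/f_*\le p^{-|A|-\epsilon})\to1. \tag{10}$$

Suppose that $\|v_A\|$ has a positive limit. The variable $\operatorname{sgn}(Y)x_A^Tv_A/\|v_A\|$ has second moment one under both $f_*$ and $\bar f_A$. Its mean is $\|v_A\|E\{\Psi(S)S\}\ge c$ under the first and zero under the second. The one-observation Hellinger distance is therefore bounded below. Hence $E(\bar f_A/f_*)^{1/2}\le\exp(-cn)$, and (10) follows from $\log p=o(n)$.

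Suppose instead that $\|v_A\|\to0$. For any centered variable $\delta$ independent of $e$, the Kullback–Leibler divergence of $\delta+e$ from $N(0,1)$ is at most $3E\delta^4$. To see this, split the law of $\delta$ according to whether $|\delta|\le1$, and use convexity of the divergence. The part $|\delta|>1$ contributes at most $E\delta^4/2$. Let $\delta',\delta''$ be independent draws from the other part. Its chi-squared divergence is

$$E\exp(\delta'\delta'')-1\le|E\delta'|+E\delta'^4.$$

After multiplication by $P(|\delta|\le1)$, each term is at most $E\delta^4$, the first because $E\delta=0$.

Apply this bound conditionally on $x_{iA^c}$. Since $Q=o(U)$, it gives $E\log(\bar f_A/f_A^\circ)\le3nE\delta^4=o\{I(A)\}$. The negative part of this logarithm has mean at most one, because $E(f_A^\circ/\bar f_A)\le1$. As $I(A)\to\infty$, the logarithm is $o_P\{I(A)\}$. Together with (9), this yields $\log(f_*/\bar f_A)=I(A)\{1+o_P(1)\}$ and proves (10).

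Next, let $m_\gamma$ be the marginal density of the responses under the prior conditioned on support $\gamma$. We claim that

$$P(m_{\gamma^*}\ge n^{-C}f_*)\to1. \tag{11}$$

Up to a constant, the log-likelihood of one observation is

$$(\eta-1)\log|Y|-\log\sigma-\{G_\eta(Y)-G_\eta(x^T\beta)\}^2/(2\sigma^2).$$

For $\eta'$ near $\eta$,

$$|G_{\eta'}(t)-G_\eta(t)|\le C|\eta'-\eta|(1+t^2),\qquad|G_\eta(t)-G_\eta(t')|\le C|t-t'|^{\eta\wedge1}(1+|t|+|t'|).$$

The variables $Y$, $\log|Y|$ and $x_{\gamma^*}$ have bounded moments of each order. On the box of half-width $n^{-1/(\eta\wedge1)}$ about the true $(\beta_{\gamma^*},\sigma,\eta)$, the sample log-likelihood ratio therefore has bounded expected absolute value. The box has prior mass at least $n^{-C}$, since the slab density is at least $c|\beta_j|$ on it. Restricting the integral to the box and applying Jensen's inequality proves (11).

Finally, put $\vartheta=(1-\pi_0)/\pi_0$ and

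$$R_A=\sum_B\vartheta^{|B|}\,m_{(\gamma^*\setminus A)\cup B}.$$

The sum is over sets $B$ disjoint from $\gamma^*$, with $B=\emptyset$ excluded when $A=\emptyset$. The posterior odds against $\gamma^*$ equal $\sum_{A\subseteq\gamma^*}\vartheta^{-|A|}R_A/m_{\gamma^*}$.

The function $R_A$ does not involve the columns in $A$. For large $n$, its integral over the responses is at most $(1+\vartheta)^p\le2$, and at most $2p\vartheta$ if $A=\emptyset$. Markov's inequality gives $R_A/\bar f_A=O_P(1)$ and $R_\emptyset/f_*=O_P(p\vartheta)$. By (10) and (11), the odds are

$$O_P\Big(n^Cp\vartheta+n^C\sum_{A\ne\emptyset}(p\vartheta)^{-|A|}p^{-\epsilon}\Big).$$

This tends to zero, because $-\log(p\vartheta)\sim(\log n\log p)^{1/2}$ is of larger order than $\log n$ and of smaller order than $\log p$.

(b) For some $\epsilon>0$, choose $A$ with $I(A)\le(1-2\epsilon)|A|\log p$. Keep the coefficients on $\gamma^*\setminus A$ in place. Move those in $A$, in order, to any $|A|$ of the other positions. This gives $N\ge cp^{|A|}$ laws $P_j$ with distinct supports $\gamma_j$. They share the same $f_A^\circ$, whose joint law with the design we denote by $P^\circ$.

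Let $t=(1-\epsilon)|A|\log p$. For any possibly randomized rule $\hat\gamma$,

$$P_j(\hat\gamma=\gamma_j)\le P_j\{\log(dP_j/dP^\circ)>t\}+\exp(t)\,P^\circ(\hat\gamma=\gamma_j).$$

By (9), the first term is $O(1/\log p)$. The average of the second term over $j$ is at most $\exp(t)/N\to0$. This proves the assertion about arbitrary rules.

A draw from the posterior is one such rule. By symmetry its success probability is the same for every $j$, and it equals the expected posterior probability of the true support. ∎

### Proof of Theorem 4

From the first half of the sample, compute the $\hat u$ of Lemma 4 and define

$$1/\hat\eta=-\log\big(\min_i|Y_i|\big)/\log n,$$

truncated to $[1/\max\mathcal E,\,1/\min\mathcal E]$. By (C2) and (C3), the density of $G(Y)$ is bounded above, and is bounded below near zero, whatever $h$ is. Thus $n\min_i|G(Y_i)|\in[1/C,C]$ with probability at least $1-\alpha$. On this event $|\hat\eta-\eta|\le C/\log n$.

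Put $\rho=Ln^{-1/(1+2\hat\eta)}$ for a constant $L\ge1$. On the same event, for large $n$,

$$\rho\asymp Ln^{-1/(1+2\eta)},\qquad\rho^{\hat\eta}\asymp\rho^\eta, \tag{12}$$

with constants that do not depend on $L$. From now on we condition on the first half.

Let $\chi(t)=(2\operatorname{sgn}t-3t)1(|t|\le1)$. Then

$$\int\chi(t)\,dt=\int t\chi(t)\,dt=0,\qquad\int\chi(t)G(t)\,dt=\frac{2(1-\eta)}{\eta(\eta+1)(\eta+2)}.$$

Let $D$ be the average of $\rho^{-1}\operatorname{sgn}(Y_i)\chi(x_i^T\hat u/\rho)$ over the second half. We reject when $|D|<c_2\rho^{\hat\eta}$, for a constant $c_2$ chosen below. By (C3) and (12), $\operatorname{var}D\le C/(n\rho)\le C\rho^{2\eta}/L$.

Write $v=q\hat u+su'$, where $s\ge0$ and $u'$ is a unit vector orthogonal to $\hat u$. Let $f$ be the density in (C3) for this pair. Then

$$ED=\int\chi(t)\mu(\rho t)\,dt,\qquad\mu(t)=\int\Psi(qt+sz)f(t,z)\,dz.$$

Let $\epsilon\in(0,1)$. If $s\le\epsilon\rho$, then (7), (C3) and the Hölder continuity of $G$ give, uniformly in $|t|\le1$,

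$$\rho^{-\eta}\mu(\rho t)=2\operatorname{sgn}(q)\,af_e(0)\,G(t)\int f(0,z)\,dz+O(\epsilon^{\eta\wedge1}+\rho^{\eta\wedge1}).$$

Condition (C3) bounds $\int f(0,z)\,dz$ below, and (C1) bounds $|\int\chi G|$ below. Hence $|ED|\ge c\rho^\eta$ for all small $\epsilon$ and large $n$, with $c$ independent of $\epsilon$ and $L$.

If $s\ge\rho/\epsilon$, change variables to obtain

$$\mu(t)=\int\Psi(sz)f(t,z-qt/s)\,dz.$$

By (7) and (C3), $|\mu''(t)|\le Cs^{\eta-2}$ for $|t|\le s$. Since $\chi$ is orthogonal to affine functions,

$$|ED|\le C\rho^2s^{\eta-2}\le C\epsilon^{2-\eta}\rho^\eta.$$

Choose $c_2$ small, then $\epsilon$ small, and then $L$ large. By (12) and Chebyshev's inequality, the test accepts when $s\le\epsilon\rho$ and rejects when $s\ge\rho/\epsilon$, each with probability at least $1-\alpha$.

If $h=0$, Lemma 4 gives $s\le\epsilon\rho$ with probability at least $1-2\alpha$, after enlarging $L$ if necessary. If $\|h\|\ge Cn^{-1/(1+2\eta)}$ with $C$ large, then $s\ge\|h\|\ge\rho/\epsilon$ whenever (12) holds. This completes the proof. ∎
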